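# CLOSED-LOOP LEARNABILITY AND LOGARITHMIC REGRET FOR GENERIC STABLE LPV SYSTEMS WITH PARTIAL OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear Parameter-Varying (LPV) systems are selective State-Space Models (SSMs) whose matrices depend on an observed scheduling signal. We study stable affine LPV systems of known order with a hidden state, Gaussian noise and exogenous, continuously varying scheduling. We prove that for almost every such system the covariance of the Kalman innovations determines the transition, readout and noise matrices, up to a change of basis and one sign. No controller can alter this covariance. Two results follow for any known compact class of such systems. First, these matrices can be learned from one trajectory at rate $\widetilde O(N^{-1/2})$ under arbitrary feedback of polynomially bounded energy, with no excitation condition on the input. Second, if the scheduling is a Feller Markov chain with known kernel and the input matrix has full column rank, adaptive linear-quadratic control achieves regret $O(\log T)$, and this order is optimal. For some of the same plants, regret must be of order $\sqrt T$ when the learner and its benchmark observe the state. The guarantees are statistical: our algorithms use grid search.

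## 1 INTRODUCTION

Models used for control are often learned while a controller is running. The input is then a function of past outputs, and different systems can produce the same data. Consider the scalar system $x_{t+1}=ax_t+bu_t+w_t$, $y_t=x_t+v_t$, with noise variances $W,V$ and feedback $u_t=ky_t$. Its stationary law depends only on $a+bk$, $aV$ and $W+(1+a^2)V$, so $a$ cannot be recovered. Ambiguities of this kind force a learner to explore, which is why linear-quadratic Reinforcement Learning (RL) has regret of order $\sqrt T$ (Simchowitz & Foster, 2020).

Anonymous (2027) recently bounded the parameter error for affine LPV systems learned from a single time series. That bound requires persistence of excitation of every order. It also requires noise that is orthogonal to the regressors, which feedback generally prevents. The same work proposes LPV systems as a route to regret bounds for partially observed nonlinear systems, by alternating exploration and control. We determine the optimal order of this regret for generic systems with exogenous scheduling. After a short warm-up, no exploration is needed.

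**Contribution.** Under the assumptions of Section 4, which include stability, Gaussian noise and a generic algebraic condition, we prove the following.

1. The innovation covariance, as a function of past scheduling, determines the system apart from its input matrix and one sign (Theorem 5.1).
2. This part of the system is PAC learnable at rate $\widetilde O(N^{-1/2})$ under every causal policy of polynomially bounded energy (Theorem 5.2).
3. With a known scheduling kernel and an injective input matrix, certainty-equivalent control has regret $O(\log T)$ against the best causal policy (Theorem 5.3).
4. This order cannot be improved. With state observation it can rise to $\sqrt T$ (Theorem 5.4).

**Motivation for the innovation covariance.** Feedback shifts the conditional mean of the next output and leaves its conditional covariance unchanged. For a time-invariant system in steady state, that covariance is a single matrix. For an LPV system it is a function of the whole scheduling history, and we show that this function can be inverted.

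**Related work.** Finite-sample bounds with i.i.d. inputs are available for partially observed switched and bilinear systems (Rácz et al., 2025; Sattar et al., 2025). Closed-loop LPV subspace methods rely on excitation conditions (Cox & Tóth, 2021).

For time-invariant systems, Ziemann & Sandberg (2022) give $\sqrt T$ lower bounds that include partially observed instances. Polylogarithmic regret is known when part of the model is given (Cassel et al., 2020) or the controllers are assumed to be persistently exciting (Lale et al., 2020). Liu (2026a;b) classifies regret rates for structured time-invariant problems. For fully observed Markov jump systems, Sattar et al. (2021) obtain $\widetilde O(\sqrt T)$ regret, and polylogarithmic regret with partial model knowledge.

Several ingredients have precedents. Switching between regulators can restore identifiability (Gustavsson et al., 1977). Changing variances identify simultaneous equations in econometrics (Rigobon, 2003). The symplectic form of the random Riccati recursion is used by Bougerol (1993). Proving conjugacy through a Zariski closure in a product group is a known rigidity technique (Dal'Bo & Kim, 2000). Our likelihood bounds follow Le Cam (1973) and Barron & Cover (1991).

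**Novelty of the paper.** To our knowledge, the rigidity theorem is new, and so is logarithmic regret for partially observed LPV systems. All system and noise matrices are unknown, and informativity of the closed loop is proved. Theorem 5.4(b) shows that variation of the feedback gain alone does not explain the result.

## 2 LPV SYSTEMS IN CLOSED LOOP

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm of a matrix or tuple. The constants $c>0$, $\beta<\infty$ and $\gamma\in(0,1)$ may change from line to line, and $a\lesssim b$ means $a\le\beta b$. Unless stated otherwise, constants depend only on the model class and the scheduling law.

### 2.1 The data generator

We consider

$$x_{t+1}=A(p_t)x_t+B(p_t)u_t+w_t,\qquad y_t=C(p_t)x_t+v_t, \tag{1}$$

with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, $y_t\in\mathbb R^{n_y}$, and $p_t$ in a compact set $\mathcal P\subset\mathbb R^{n_p}$, $n_p\ge1$. The dependence on the scheduling is affine: $A(p)=A_0+\sum_i p^{(i)}A_i$, and likewise for $B$ and $C$.

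The variables $x_0,w_t\sim N(0,W)$ and $v_t\sim N(0,V)$ are independent of each other and of the scheduling. The unknown parameter is $\theta=(A_i,B_i,C_i,W,V)$.

Let $\mathcal F_t$ be generated by the scheduling, the outputs and the controller's independent randomness up to time $t$. A *policy* is any rule for choosing an $\mathcal F_t$-measurable input $u_t$. It does not influence the scheduling.

### 2.2 Filtering, control and regret

Put $G=C^\top V^{-1}C$. With all system matrices evaluated at $p_t$, the Kalman filter starts from $\hat x_0=0$, $\Sigma_0=W$ and computes

$$\begin{aligned}
S_t&=C\Sigma_tC^\top+V,& L_t&=\Sigma_tC^\top S_t^{-1},& \Sigma_{t+1}&=W+A(\Sigma_t^{-1}+G)^{-1}A^\top,\\
e_t&=y_t-C\hat x_t,& m_t&=\hat x_t+L_te_t,& \hat x_{t+1}&=Am_t+Bu_t .
\end{aligned}\tag{2}$$

A superscript $\theta$ indicates the parameter used. Under any policy, the true innovation $e_t$ is $N(0,S_t)$ given $\mathcal F_{t-1}$ and the whole scheduling path.

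The first line of (2) involves only the scheduling, and it forgets its initial value (Lemma A.1). It therefore defines functions $\Sigma(\mathbf p),S(\mathbf p),L(\mathbf p)$ of an infinite past $\mathbf p=(\dots,p_{-1},p_0)$.

The cost of a policy is $\mathbb E\sum_{t<T}(|y_t|^2+|u_t|^2)$. Positive definite weights can be absorbed into $y$ and $u$. The *regret* $\mathrm{Reg}_T(\theta)$ is this cost minus the smallest cost of a policy that knows $\theta$.

For Markov scheduling, write $\bar P(p)=\mathbb E[P(p_{t+1})\mid p_t=p]$. Starting from $P_0=0$, define functions of $p$ by

$$\begin{aligned}
H_k&=I+B^\top\bar P_kB,\qquad K_k=-H_k^{-1}B^\top\bar P_kA,\\
P_{k+1}&=C^\top C+K_k^\top K_k+(A+BK_k)^\top\bar P_k(A+BK_k).
\end{aligned}\tag{3}$$

Their limits exist (Lemma A.2) and are denoted by $H,K,P$.

### 2.3 Learnability and regret: informal statement

**Theorem 2.1 (Informal).** *Suppose the scheduling is exogenous and sufficiently random, and fix a compact class of generic stable systems (1). Then $(\pm A,C,W,V)$ can be learned up to a change of basis at rate $\widetilde O(N^{-1/2})$, under any policy of polynomially bounded energy. If $n_u\le n$ and the scheduling is a known Feller chain, regret $O(\log T)$ is achievable, and this is optimal in general.*

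## 3 LEARNING AND CONTROL ALGORITHMS

Let $\mathcal K$ be the model class, and let $\mathcal N(\varepsilon)$ be a maximal $\varepsilon$-separated subset of it. Both algorithms use the likelihood

$$\mathcal L_N(\theta)=\prod_{t<N}(\det S_t^\theta)^{-1/2}\exp\!\big(-\tfrac12(e_t^\theta)^\top(S_t^\theta)^{-1}e_t^\theta\big).$$

Computing it requires neither the policy nor the scheduling law.

**Learning algorithm.** Given an energy budget $U$, return a maximizer $\hat\theta$ of $\mathcal L_N$ over $\mathcal N(1/(N+U))$.

**Control algorithm.** Given $T$ and constants $a,b,r>0$, put $N_0=\lceil a\log T\rceil$ and $N_j=2^jN_0$.

1. Apply independent $N(0,I)$ inputs for $t<N_0$. Let $\hat\theta_0$ maximize $\mathcal L_{N_0}$ over $\mathcal N(N_0^{-1/2})$.
2. For $N_j\le t<N_{j+1}$, apply $u_t=K^{\hat\theta_j}(p_t)\,m_t^{\hat\theta_j}$, with the filter run on all recorded data.
3. For $j\ge1$, let $\hat\theta_j$ maximize $\mathcal L_{N_j}$ over the points of $\mathcal N(N_j^{-1/2})$ within $2r$ of $\hat\theta_0$.
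4. If step 2 proposes an input with $|u_t|>T^b$, apply zero from that time on.

## 4 ASSUMPTIONS

**Assumptions on the matrices of the data generator.**

**Assumption 4.1 (Stability).** We have $W,V\succ0$, and there are $R\succ0$ and $\rho<1$ with $A(p)^\top RA(p)\preceq\rho^2R$ for all $p\in\mathcal P$.

The symplectic group $\mathrm{Sp}=\mathrm{Sp}(2n,\mathbb R)$ acts on symmetric matrices by $g\cdot\Sigma=(g_{11}\Sigma+g_{12})(g_{21}\Sigma+g_{22})^{-1}$, whenever the inverse exists. For symmetric $E,Y$ and invertible $Q$, it contains

$$\mathsf U(E)=\begin{pmatrix}I&E\\0&I\end{pmatrix},\quad \mathsf D(Q)=\begin{pmatrix}Q&0\\0&Q^{-\top}\end{pmatrix},\quad \mathsf L(Y)=\begin{pmatrix}I&0\\Y&I\end{pmatrix}.$$

When $A(p)$ is invertible, the Riccati step in (2) is the action of

$$M(p)=\mathsf U(W)\,\mathsf D(A(p))\,\mathsf L(G(p)).$$

**Assumption 4.2 (Regularity).** The matrix $A_1$ is invertible, and the matrices $M(p)$ generate a Zariski-dense subgroup of $\mathrm{Sp}$.

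There is a simple sufficient test. Restrict $A$ and $G$ to the line $p=(s,0,\dots,0)$.

**Proposition 4.3.** *Let $W,V\succ0$, and suppose $\det A(s)$ has $n$ distinct complex roots $\lambda_i$. Choose $z_i\ne0$ with $A(\lambda_i)z_i=0$. If*

$$z_i^\top\,\frac{dG}{ds}\Big(\frac{\lambda_i+\lambda_j}{2}\Big)\,z_j\ne0\qquad\text{for all }i\le j, \tag{4}$$

*then Assumption 4.2 holds. These conditions define an open set of full Lebesgue measure.*

**Assumption 4.4 (Model class).** The true parameter lies in a known compact set $\mathcal K$ of systems satisfying Assumptions 4.1 and 4.2. Its members are *normalized*: $W=I$, the matrix $A_1^\top A_1$ is diagonal with strictly decreasing entries, and the first row of $C_0$ is positive.

Normalization only fixes the basis. Almost every system has exactly one normalized form, obtained by whitening $W$, rotating and changing signs. In particular, $W$ need not be known in the original coordinates.

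**Assumptions on the scheduling and input.**

**Assumption 4.5 (Scheduling).** There are a closed ball $\mathcal B\subset\mathcal P$ of positive radius, an integer $\ell$ and $\kappa>0$ such that, for all $t$ and given $p_0,\dots,p_t$:

- $p_{t+\ell}\in\mathcal B$ with probability at least $\kappa$;
- if $p_t\in\mathcal B$, the law of $p_{t+1}$ dominates $\kappa$ times the uniform law on $\mathcal B$.

This covers i.i.d. scheduling with a density bounded below on some ball. It also covers slowly varying signals $p_{t+1}=\alpha p_t+\xi_t$ with $|\alpha|<1$ and $\xi_t$ i.i.d. uniform on a small ball.

**Assumption 4.6 (For control only).** The scheduling is a Markov chain with a known Feller kernel. For each $\theta\in\mathcal K$, the matrix $B(p)$ has full column rank for some $p$.

The rank condition is generic when $n_u\le n$, and it allows $B$ to be constant.

## 5 MAIN RESULTS

For normalized systems, put

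$$d(\theta,\theta')=\min_{\pm}\big\|(\pm A_i,C_i,V)_i-(A_i',C_i',V')_i\big\|,$$

with one sign for all $i$. Let $\mathcal B^\infty$ be the set of pasts with values in $\mathcal B$.

**Theorem 5.1 (Rigidity of the innovation covariance).** *Let $\theta,\theta'$ have order $n$ and satisfy Assumptions 4.1 and 4.2, and let $\mathcal B\subset\mathcal P$ be a ball. Then $S^\theta=S^{\theta'}$ on $\mathcal B^\infty$ if and only if, for some invertible $Q$ and one sign,*

$$A'=\pm QAQ^{-1},\qquad C'=CQ^{-1},\qquad W'=QWQ^\top,\qquad V'=V.$$

*Under Assumption 4.4, moreover,*

$$\sup_{\mathbf p\in\mathcal B^\infty}\|S^\theta(\mathbf p)-S^{\theta'}(\mathbf p)\|\ge c\,d(\theta,\theta')\qquad(\theta,\theta'\in\mathcal K). \tag{5}$$

**Theorem 5.2 (PAC bound under arbitrary feedback).** *Suppose Assumptions 4.4 and 4.5 hold. Let $\theta\in\mathcal K$, $N\ge2$ and $\delta\in(0,1)$. For every policy with $\sum_{t<N}|u_t|^2\le U$, the learning algorithm satisfies, with probability at least $1-\delta$,*

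$$d(\hat\theta,\theta)\lesssim\sqrt{\frac{\log(N+U)+\log(1/\delta)}{N}}.$$

**Theorem 5.3 (Logarithmic regret).** *Under Assumptions 4.4–4.6, there are $a,b,r$ for which the control algorithm satisfies*

$$\sup_{\theta\in\mathcal K}\mathrm{Reg}_T(\theta)\lesssim\log T\qquad(T\ge2).$$

**Theorem 5.4 (Lower bounds).** *Suppose Assumptions 4.4–4.6 hold, and fix $\theta\in\mathcal K$ and $\varepsilon\in(0,1)$. There is $c>0$ such that the following hold for all sufficiently large $T$.*

*(a) Every policy has regret at least $c\log T$ on some system obtained from $\theta$ by replacing $V$ with $sV$, $|s-1|\le\varepsilon$.*

*(b) Let $B$ be constant and the scheduling i.i.d. Suppose all policies, including the benchmark, also observe $x_t$. Then every policy has regret at least $c\sqrt T$ on some system within $\varepsilon$ of $\theta$, not necessarily normalized.*

The proofs are in Appendix A. For rigidity, we run two Riccati recursions on the same scheduling. Since the Lie algebra of $\mathrm{Sp}$ is simple, they are either algebraically independent or conjugate. Equal innovation covariances rule out independence, and affine dependence on $p$ forces the conjugacy to be a change of basis. Inequality (5) then separates likelihoods under every policy. Finally, once the other matrices are identified, the optimal controller itself identifies $B$.

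**Discussion.** Theorem 5.2 needs no Gram matrix, no Hankel selection and no relation between stability and excitation. It cannot include $B$, because $u=0$ is allowed. Its assumptions differ from those of Anonymous (2027), who treats bounded noise and allows input-dependent scheduling.

Theorems 5.3 and 5.4(a) give minimax regret $\Theta(\log T)$ whenever $\mathcal K$ contains a segment as in (a). If the system in (b) satisfies Proposition 4.3, then Theorem 5.3 applies, after normalization, to a whole neighborhood of it. The same plants thus have logarithmic regret with a noisy sensor and regret at least of order $\sqrt T$ with a perfect one. The benchmark changes with the sensor. Under output feedback, $u=Kx-K(x-m)$, so even the optimal policy is perturbed by its own estimation error. Scheduling makes the effect of that perturbation distinguishable from process noise.

## 6 CONCLUSION AND FUTURE WORK

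For generic stable affine LPV systems with Gaussian noise and exogenous scheduling, feedback cannot hide the internal dynamics, apart from one sign. This yields regret of optimal logarithmic order without continued exploration.

Our constants come from compactness and are not explicit. The grids have size exponential in the number of parameters, and the controller uses the scheduling kernel. Efficient algorithms, unstable plants and scheduling that depends on the input or state remain open.

## A TECHNICAL RESULTS AND PROOFS

### A.1 Filter and controller estimates

In this subsection, parameters range over any compact set of systems with $W=I$ satisfying Assumption 4.1. That assumption is an open condition. Hence products of $k$ matrices $A(p)$ have norm $\lesssim\gamma^k$, uniformly on a neighborhood of the set.

Let $f_t$ be a function of the parameters and of $p_0,\dots,p_t$. We call it *tame* if it has a limit $f(\mathbf p)$ with the following properties. Both $f$ and $\partial_\theta f$ are jointly continuous. For each $\varepsilon>0$ there is $k$ such that $f_t,\partial_\theta f_t$ are within $\varepsilon$ of $f(\mathbf p),\partial_\theta f(\mathbf p)$ whenever the last $k$ scheduling values are within $1/k$ of those of $\mathbf p$. Here $k$ is uniform in $t$, $\mathbf p$ and the parameters.

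**Lemma A.1.** *Put $\bar A_t=A(p_t)(I-L_tC(p_t))$. Products of $k$ consecutive matrices $\bar A_t$ have norm $\lesssim\gamma^k$. The matrices $\Sigma_t,S_t,L_t$ are bounded, uniformly Lipschitz in $\theta$, and tame. With $u_{-1}=0$ and $\zeta_t=\sum_{s\le t}\gamma^{t-s}(|y_s|+|u_{s-1}|)$,*

$$|\hat x_t^\theta|+|m_t^\theta|\lesssim\zeta_t,\qquad |\hat x_t^\theta-\hat x_t^{\theta'}|+|m_t^\theta-m_t^{\theta'}|\lesssim\|\theta-\theta'\|\,\zeta_t. \tag{6}$$

*Proof.* Since $I\preceq\Sigma_{t+1}\preceq I+A\Sigma_tA^\top$, we have $I\preceq\Sigma_t\preceq\beta I$ for bounded initial values $\Sigma_0\succeq I$. The identity

$$\Sigma_{t+1}=\bar A_t\Sigma_t\bar A_t^\top+AL_tVL_t^\top A^\top+I$$

gives $\bar A_t\Sigma_t\bar A_t^\top\preceq(1-1/\beta)\Sigma_{t+1}$. This proves the product bound.

The derivative of the Riccati step in $\Sigma$ is $X\mapsto\bar A_tX\bar A_t^\top$. Each derivative of $\Sigma_t$ in $(\theta,\Sigma_0)$ of order at most two therefore solves this stable recursion, forced by bounded multiples of products of lower derivatives. By induction they are bounded, and those involving $\Sigma_0$ decay exponentially.

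Thus $\Sigma_t$ and $\partial_\theta\Sigma_t$ forget the remote past uniformly. Uniform continuity over finitely many steps gives tameness. Unrolling $\hat x_{t+1}=\bar A_t\hat x_t+AL_ty_t+Bu_t$ and enlarging $\gamma$ gives (6). □

**Lemma A.2.** *Let the scheduling be a Feller chain. The limits $P,K$ are bounded, continuous in $p$ and uniformly Lipschitz in $\theta$, and $\|K_k-K\|\lesssim1/(k+1)$. For $F=A+BK$, there is a function $X(p)$ with $I\preceq X\preceq\beta I$ and $F^\top\bar XF=X-I$. For every policy,*

$$\mathrm{Reg}_T=\sum_{t<T}\mathbb E\,\big|H_{T-1-t}^{1/2}\,(u_t-K_{T-1-t}\,m_t)\big|^2,\qquad I\preceq H_k\preceq\beta I. \tag{7}$$

*Proof.* The number $x^\top P_k(p)x$ is the optimal noiseless $k$-step cost from $(x,p)$. It increases with $k$, and the zero input shows that it is $\lesssim|x|^2$. Stability gives $\sum|x_t|^2\lesssim|x|^2+\sum|u_t|^2$ on every path.

An optimal trajectory therefore has $\mathbb E|x_t|^2\lesssim|x|^2/k$ for some $t<k$. Switching to zero input at that time shows $\|P-P_k\|\lesssim1/k$. Each $P_k$ is continuous by the Feller property, so $P$ is too.

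Applying the optimal input process for $\theta$ to $\theta'$ changes the cost by $\lesssim\|\theta-\theta'\||x|^2$. This proves the Lipschitz bound, and the claims about $K$ follow from (3).

Along $x_{t+1}=Fx_t$, the limit of (3) gives $\mathbb E\sum|Kx_t|^2\le x^\top Px$. Hence $x^\top X(p)x=\mathbb E\sum_t|x_t|^2$ defines the required $X$.

Finally, completing the square writes the cost as a policy-independent constant plus the sum in (7) with $x_t$ in place of $m_t$. Given $\mathcal F_t$, the error $x_t-m_t$ is centered and has a policy-independent covariance. This proves (7). □

### A.2 Rigidity

Let $J$ be the symplectic form and $\mathfrak{sp}$ the Lie algebra of $\mathrm{Sp}$. We use these standard facts (Onishchik & Vinberg, 1990; Benoist & Quint, 2016).

- The Zariski closure of a subsemigroup of a linear algebraic group is a group.
- A homomorphism of real algebraic groups with Zariski-dense image is onto on Lie algebras.
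- The algebra $\mathfrak{sp}$ is simple and its derivations are inner. Its automorphisms are conjugations by real matrices $k$ with $k^\top Jk=\pm J$.
- The matrices $\mathsf U(E)$ and $\mathsf L(Y)$ generate $\mathrm{Sp}$.

*Proof of Proposition 4.3.* As $\det A(s)$ has degree $n$, $A_1$ is invertible. Let $\mathcal G$ be the Zariski closure of the generated group. With $Z=A(s)^{-1}A_1$, its Lie algebra contains

$$M^{-1}\partial_sM=\begin{pmatrix}Z&0\\ \partial_sG-Z^\top G-GZ&-Z^\top\end{pmatrix}. \tag{8}$$

We have $Zz_i=z_i/(s-\lambda_i)$. Put $g_{ij}=z_i^\top Gz_j$, a polynomial of degree at most two in $s$. In the coordinates $Y\mapsto z_i^\top Yz_j$, the lower-left block of (8) is

$$g_{ij}'(s)-g_{ij}(s)\Big(\frac1{s-\lambda_i}+\frac1{s-\lambda_j}\Big)\ \longrightarrow\ -g_{ij}'\Big(\frac{\lambda_i+\lambda_j}2\Big)\qquad(s\to\infty).$$

The other blocks tend to zero. Let $\mathcal Y$ be the space of symmetric $Y$ for which $\left(\begin{smallmatrix}0&0\\Y&0\end{smallmatrix}\right)$ lies in the Lie algebra. By (4), it contains a matrix with all coordinates nonzero.

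Bracketing with (8) shows that $\mathcal Y$ is invariant under $Y\mapsto Z^\top Y+YZ$. This map multiplies the coordinates by $(s-\lambda_i)^{-1}+(s-\lambda_j)^{-1}$, $i\le j$, and these numbers are distinct for generic $s$. Hence $\mathcal Y$ contains all symmetric matrices, and every $\mathsf L(Y)$ lies in $\mathcal G$.

Conjugating by $M(s)$ gives $\mathsf U(W)\mathsf L(Y)\mathsf U(-W)\in\mathcal G$ for all $Y$. Conjugating this by $\mathsf L(-W^{-1})$ gives $\mathsf U(-WYW)$. Thus $\mathcal G=\mathrm{Sp}$.

The conditions are open, and the roots are distinct for almost every $A$. For such $A$, each expression in (4) is a polynomial in $(C_0,C_1)$. Its part of bidegree $(1,1)$ equals $2(C_1z_i)^\top V^{-1}C_1z_j$ at $C_0=C_1$, which is nonzero for generic $C_1$ of rank one. So each expression vanishes only on a null set. □

Since $M(p)$ is rational in $p$, restricting $p$ to a dense subset of $\mathcal B$ does not change the Zariski closure.

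**Lemma A.3.** *Under Assumptions 4.1 and 4.2:*

*(i) If $C(q_k)A(q_{k-1})\cdots A(q_0)z=0$ for all $k\ge0$ and $q_i\in\mathcal B$, then $z=0$.*

*(ii) Fix $p_0\in\mathcal B$ with $C(p_0)\ne0$. The columns of $L(\mathbf p)$ span $\mathbb R^n$ as the earlier past ranges over eventually constant sequences in $\mathcal B$.*

*Proof.* For the vectors $z$ in (i), the vectors $(z,0)$ form a proper subspace invariant under every $M(p)$. It is invariant under $\mathrm{Sp}$, so it is zero.

Let $\Sigma_\circ$ be the covariance of a constant past. A linear form vanishing on the covariances of all eventually constant pasts vanishes, by Zariski density, at every $\mathsf U(E)\cdot\Sigma_\circ=\Sigma_\circ+E$. These covariances therefore span all symmetric matrices. As $L$ and $\Sigma C^\top$ have the same column space, (ii) follows. □

*Proof of the equivalence in Theorem 5.1.* Sufficiency follows from (2). Assume $S^\theta=S^{\theta'}$.

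*Step 1: the recursions are conjugate.* Let $\mathcal H\subset\mathrm{Sp}\times\mathrm{Sp}$ be the Zariski closure of the semigroup generated by $(M(p),M'(p))$, over those $p\in\mathcal B$ where both are defined. Fix one such $\bar p$, and let $\Sigma_\circ,\Sigma_\circ'$ be the covariances of the constant past $\bar p$. For all $p\in\mathcal B$,

$$C(p)(g\cdot\Sigma_\circ)C(p)^\top+V=C'(p)(g'\cdot\Sigma_\circ')C'(p)^\top+V' \tag{9}$$

holds on the semigroup. After clearing denominators it extends to all $(g,g')\in\mathcal H$ where both sides are defined.

By regularity, the Lie algebra $\mathfrak h$ of $\mathcal H$ projects onto both factors. Hence $\{Y:(0,Y)\in\mathfrak h\}$ is an ideal of $\mathfrak{sp}$. If it were all of $\mathfrak{sp}$, then $(I,\mathsf U(E))\in\mathcal H$, and (9) would give $C'EC'^\top=0$ for all $E$. This contradicts Lemma A.3(i).

The ideal is thus zero, and $\mathfrak h$ is the graph of conjugation by some $k$ with $k^\top Jk=\sigma J$, $\sigma=\pm1$. Since $\mathcal H$ normalizes $\mathfrak h$,

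$$M'(p)=\epsilon\,kM(p)k^{-1},\qquad\epsilon=\pm1. \tag{10}$$

One sign holds on a set of positive measure, and then for all $p$ by rationality.

*Step 2: the conjugacy is affine.* The matrix $M(\bar p)$ preserves $\{(\Sigma_\circ z,z)\}$ and acts there by $A^{-\top}(I+G\Sigma_\circ)=\bar A^{-\top}$. Since $\bar A$ is stable and symplectic eigenvalues come in reciprocal pairs, this is the expanding spectral subspace of $M(\bar p)$. By (10), $k$ maps it to the corresponding subspace for $\theta'$. Therefore

$$k=\mathsf U(\Sigma_\circ')\,\mathrm{diag}(\sigma Q,Q^{-\top})\,\mathsf L(Y)\,\mathsf U(-\Sigma_\circ)$$

for some invertible $Q$ and symmetric $Y$. Apply (9) to $(\mathsf U(\Delta),k\mathsf U(\Delta)k^{-1})\in\mathcal H$ and subtract the case $\Delta=0$. For small symmetric $\Delta$,

$$C\Delta C^\top=\sigma\,C'Q\,\Delta(I+Y\Delta)^{-1}Q^\top C'^\top. \tag{11}$$

The quadratic term gives $C'Q\Delta Y\Delta Q^\top C'^\top=0$. For $z\ne0$ the vector $\Delta z$ is arbitrary, so $Y=0$.

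The linear term at $\Delta=zz^\top$ gives $\sigma=1$ and $C'(p)Qz=\pm C(p)z$. Both sides are polynomial in $(p,z)$, so one sign holds everywhere. Replacing $k$ by $-k$ if needed, we obtain $C'Q=C$ and

$$k=\mathsf D(Q)\mathsf U(E),\qquad E=Q^{-1}\Sigma_\circ'Q^{-\top}-\Sigma_\circ.$$

*Step 3: the translation vanishes.* Put $\tilde A=Q^{-1}A'Q$ and $\tilde W=Q^{-1}W'Q^{-\top}$. Conjugate (10) by $\mathsf D(Q)^{-1}$ and compare the second block columns:

$$\tilde A^{-\top}=\epsilon A^{-\top}(I-GE),\qquad \tilde W\tilde A^{-\top}=(W+E)\tilde A^{-\top}-\epsilon AE.$$

Thus $\tilde W=W+E-\epsilon A(p)E\tilde A(p)^\top$ for all $p$. The coefficient of $(p^{(1)})^2$ gives $A_1E\tilde A_1^\top=0$, so $E=0$. Hence $\tilde A=\epsilon A$ and $\tilde W=W$, and (9) gives $V'=V$. □

**Lemma A.4 (Infinitesimal rigidity).** *Let $\theta_j\ne\theta_j'$ in $\mathcal K$ both converge to $\theta$, with $(\theta_j'-\theta_j)/\|\theta_j'-\theta_j\|\to\dot\theta$. If the derivative $\dot S$ in this direction vanishes on $\mathcal B^\infty$, then $\dot A=0$, $\dot C=0$ and $\dot V=0$.*

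*Proof.* Work over the dual numbers, $\varepsilon^2=0$, with $\theta'=\theta+\varepsilon\dot\theta$. Let $\mathcal H$ be the Zariski closure of the semigroup generated by $M'(p)=M(p)+\varepsilon\dot M(p)$ in the tangent group of $\mathrm{Sp}$. Then (9) holds for $g'=g+\varepsilon\dot g\in\mathcal H$.

The Lie algebra $\mathfrak h\subset\mathfrak{sp}+\varepsilon\,\mathfrak{sp}$ projects onto $\mathfrak{sp}$, so $\{Y:\varepsilon Y\in\mathfrak h\}$ is an ideal. It is zero, since otherwise $\mathsf U(\varepsilon E)\in\mathcal H$ and $CEC^\top=0$ for all $E$.

Thus $\mathfrak h$ is the graph of a derivation. That is, $\mathfrak h=k\,\mathfrak{sp}\,k^{-1}$ for some $k\in I+\varepsilon\,\mathfrak{sp}$. The element $k^{-1}M'(p)k=M(p)(I+\varepsilon Y)$ normalizes $\mathfrak{sp}$, so $Y$ is central and hence zero. This is (10) with $\epsilon=1$.

The expanding subspace depends smoothly on the matrix, so $k\cdot\Sigma_\circ=\Sigma_\circ'$. The factorization in Step 2 then holds with $\sigma=1$, $Q=I+\varepsilon X$ and $Y=\varepsilon\dot Y$. The quadratic term of (11) gives $\dot Y=0$. The linear term says that the symmetric part of $((\dot C+CX)z)(Cz)^\top$ vanishes, so $\dot C=-CX$.

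Step 3 applies verbatim. It gives $\dot A=XA-AX$, $\dot V=0$ and, since $W=W'=I$, $X+X^\top=0$. Normalization requires the derivative $[X,A_1^\top A_1]$ of $A_1^\top A_1$ to be diagonal. The diagonal entries of $A_1^\top A_1$ are distinct and $X$ is skew, so $X=0$. □

*Proof of (5).* Disregard $B$, and enlarge $\mathcal K$ to be invariant under $A\mapsto-A$. Suppose (5) fails. Take convergent pairs along which the left side divided by $d$ tends to zero. Their limits have the same $S$. By the equivalence just proved and normalization, they coincide after a sign change. A subsequence of the normalized differences then converges to a unit direction with $\dot S=0$, contradicting Lemma A.4. □

### A.3 Likelihood bounds

Let $\theta_*$ be the true parameter, and write

$$\Lambda_N(\theta)=\mathcal L_N(\theta)/\mathcal L_N(\theta_*),\qquad\delta_t=C^\theta\hat x_t^\theta-C^{\theta_*}\hat x_t^{\theta_*}.$$

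Let $\mathcal W_N=|x_0|^2+\sum_{t<N}(|w_t|^2+|v_t|^2)$. Stability, Lemma A.1 and the formula for Gaussian relative entropy give

$$|\log\Lambda_N(\theta)|\lesssim\|\theta-\theta_*\|\Big(N+\mathcal W_N+\sum_{t<N}|u_t|^2\Big), \tag{12}$$

$$-\mathbb E\log\Lambda_N(\theta)\lesssim\|\theta-\theta_*\|^2\sum_{t<N}(1+\mathbb E\zeta_t^2). \tag{13}$$

**Lemma A.5.** *Let $r>0$ be sufficiently small and $\theta,\theta_*\in\mathcal K$. In each of the following cases, with constants that may depend on $r$,*

$$\mathbb E\,\Lambda_N(\theta)^{1/4}\lesssim e^{-cN\Delta^2}.$$

*(a) The policy is arbitrary, and $\Delta=d(\theta,\theta_*)$.*

*(b) The inputs are independent $N(0,I)$, and $\Delta=\|\theta-\theta_*\|\ge r$.*

*(c) Assumption 4.6 holds, and $\Delta=\|\theta-\theta_*\|\le3r$. For $N/2\le t<N$ the input is $K^\vartheta(p_t)m_t^\vartheta$, where $\vartheta\in\mathcal K$ is chosen by time $N/2$ and $\|\vartheta-\theta_*\|\le3r$.*

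*Proof. Step 1: a separating past.* In (b) and (c), $\delta_t$ is affine in the recent true innovations, and in (b) also in the recent inputs. Let $h_{t,j}$ collect the coefficients at lag $j$. It is a polynomial in finitely many values of $A,B,C,L$ and $K^\vartheta$. So it is tame, and it vanishes at $\theta=\theta_*$. Put

$$f_t=(S_t^\theta-S_t^{\theta_*},\,h_{t,1},\dots,h_{t,j_0}),$$

with $j_0=0$ in (a). We claim that, for a suitable uniform $j_0$,

$$\sup_{\mathbf p\in\mathcal B^\infty}\|f(\mathbf p)\|\ge c\Delta. \tag{14}$$

In (a) this is (5). For the other cases, note that when only $B$ differs, $z_t=\hat x_t^\theta-\hat x_t^{\theta_*}$ satisfies

$$z_{t+1}=A(I-L_tC)z_t+(B-B_*)u_t,\qquad\delta_t=Cz_t. \tag{15}$$

In (b), by compactness it suffices to show $\theta=\theta_*$ when all components vanish at all lags. Theorem 5.1 gives $A=\pm A_*$, $C=C_*$ and $V=V_*$. With the minus sign, the coefficient of $e_{t-1}$ is $-2C(p_t)A_*(p_{t-1})L_{t-1}$, which is not identically zero by Lemma A.3(ii). So the sign is positive. In (15) the output impulse responses vanish, so the term $L_tCz_t$ drops out. Lemma A.3(i) then gives $B=B_*$.

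In (c), suppose (14) fails along sequences with $r\to0$, $j_0\to\infty$ and $c\to0$. In the limit we obtain a unit direction $\dot\theta$, at a point $\theta=\theta_*=\vartheta$, along which $S$ and every $h_j$ have zero derivative. By Lemma A.4, only $\dot B$ can be nonzero.

Consider the response to an innovation $e$ at time $0$. As $Cz_t=0$ throughout, (15) reduces to

$$m_{t+1}=F(p_t)m_t,\qquad z_{t+1}=A(p_t)z_t+\dot B(p_t)K(p_t)m_t,\qquad(m_0,z_0)=(L_0e,0).$$

Let $\mathcal U$ be the subspace of initial pairs for which this recursion has $C(p_t)z_t=0$ for all $t$ and all scheduling in $\mathcal B$. It is invariant. Lemma A.3(ii) and continuity in $p_0$ give $\mathbb R^n\times\{0\}\subset\mathcal U$. One step of the recursion, followed by subtraction, gives $(0,\dot B(p)K(p)m)\in\mathcal U$ for all $m$. By Lemma A.3(i), $\dot BK=0$ on $\mathcal B$.

For $p\in\mathcal B$ we have $\bar P(p)\succ0$. Indeed, zero optimal cost forces zero input and output, which Assumption 4.5 and Lemma A.3(i) exclude for a nonzero state. Thus $K=-H^{-1}B^\top\bar PA$ has full row rank for almost every $p\in\mathcal B$. Hence $\dot B=0$, a contradiction.

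*Step 2: such pasts recur.* In (a), change the sign of $A$ if necessary and replace $B$ by $B_*$, so that $\Delta=\|\theta-\theta_*\|$. The quotient $f_t/\Delta$ inherits the uniform approximation property in the definition of tameness. For small $\Delta$ this follows from the mean value theorem, and otherwise it is immediate.

So $\|f_t\|\ge c\Delta$ whenever a fixed number of recent scheduling values are close to those of a past attaining (14). By Assumption 4.5, there is a uniform $k>j_0$ with

$$\mathbb P(\|f_t\|\ge c\Delta\mid\mathcal F_{t-k})\ge c. \tag{16}$$

*Step 3: likelihoods.* Let $e^{-b_t}$ be the Hellinger affinity of the two Gaussian predictive laws of $y_t$. With $\tilde S=(S_t^\theta+S_t^{\theta_*})/2$,

$$b_t=\tfrac18\delta_t^\top\tilde S^{-1}\delta_t+\tfrac12\log\frac{\det\tilde S}{\sqrt{\det S_t^\theta\det S_t^{\theta_*}}}\ \ge\ c\big(|\delta_t|^2+\|S_t^\theta-S_t^{\theta_*}\|^2\big).$$

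The process $\Lambda_N^{1/2}\exp(\sum_{t<N}b_t)$ has mean one. By Cauchy–Schwarz,

$$\mathbb E\Lambda_N^{1/4}\le\big(\mathbb E\,e^{-\sum_{t<N}b_t}\big)^{1/2}.$$

In (b) and (c), condition on $\mathcal F_{t-k}$ and the scheduling, with $t-k\ge N/2$. Then $\delta_t$ is Gaussian, with variance at least $c\max_j\|h_{t,j}\|^2$ in some direction. A scalar Gaussian $\xi$ of variance $v$ and any mean satisfies $\mathbb Ee^{-c\xi^2}\le(1+2cv)^{-1/2}$. In (a), the covariance term in $b_t$ suffices.

In all cases (16) yields $\mathbb E[e^{-b_t}\mid\mathcal F_{t-k}]\le1-c\Delta^2$. Iterating over disjoint blocks of length $k$ in $[N/2,N)$ proves the lemma. □

*Proof of Theorem 5.2.* Denote the true parameter by $\theta_*$. The grid $\mathcal N$ has $\log|\mathcal N|\lesssim\log(N+U)$. By Lemma A.5(a), Markov's inequality and a union bound, with probability $1-\delta/2$ every $\theta\in\mathcal N$ satisfies

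$$\tfrac14\log\Lambda_N(\theta)\le-cN\,d(\theta,\theta_*)^2+\log(\beta|\mathcal N|/\delta).$$

With probability $1-\delta/2$ we also have $\mathcal W_N\lesssim N+\log(1/\delta)$. Let $\theta^\circ$ be a grid point nearest to $\theta_*$. Then (12) gives

$$\log\Lambda_N(\hat\theta)\ge\log\Lambda_N(\theta^\circ)\ge-\beta(1+\log(1/\delta)).$$

Combining the two displays proves the theorem. □

### A.4 Proof of Theorem 5.3

We choose $r$, then $b$, then $a$. We take $a$ large enough that $N_0^{-1/2}\le r$.

*Warm-up.* By Lemma A.5(b) and a union bound, all grid points farther than $r$ from $\theta_*$ have $\Lambda_{N_0}\le e^{-cN_0}$, except with exponentially small probability. By (12) and a chi-square tail bound, the nearest grid point has $\Lambda_{N_0}\ge e^{-\beta\sqrt{N_0}}$, with the same kind of exception. Hence

$$\mathbb P(\|\hat\theta_0-\theta_*\|>r)\lesssim e^{-cN_0}. \tag{17}$$

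We first analyze an auxiliary policy. It omits step 4 and replaces $\hat\theta_0$ by $\theta_*$ on the event in (17). All its errors $\Delta_j=\|\hat\theta_j-\theta_*\|$ are at most $3r$. Quantities without a superscript refer to $\theta_*$.

*Stability.* In epoch $j$, Lemmas A.1 and A.2 give $u_t=Km_t+\eta_t$ with $|\eta_t|\lesssim\Delta_j\zeta_t$. Thus

$$m_{t+1}=Fm_t+B\eta_t+L_{t+1}e_{t+1}.$$

Write $|x|_X^2=x^\top Xx$. The ratio $|Fm_t|_{X(p_{t+1})}/|m_t|_{X(p_t)}$ is bounded and has conditional second moment at most $1-1/\beta$. Its conditional $L^q$ norm is therefore at most some $\gamma<1$, for a uniform $q\in(2,3]$.

Let $\mu_t$ and $\nu_t$ be the $L^q$ norms of $|m_t|_{X(p_t)}$ and $\zeta_t$. Minkowski's inequality gives

$$\mu_{t+1}\le\gamma\mu_t+\beta r\nu_t+\beta,\qquad\nu_{t+1}\le\beta\mu_t+(\gamma+\beta r)\nu_t+\beta.$$

For small $r$ this recursion is stable, and its values at $N_0$ are bounded by open-loop stability. So $m_t,\zeta_t,u_t$ are bounded in $L^q$. The same recursion for conditional norms gives, for $t\ge N_j$,

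$$\mathbb E[\zeta_t^2\mid\mathcal F_{N_j}]\lesssim1+\gamma^{t-N_j}\zeta_{N_j}^2. \tag{18}$$

*Estimation.* Fix $j\ge1$ and $N=N_j$. With $c$ from Lemma A.5(c), define

$$Z=\sum_\theta e^{cN\|\theta-\theta_*\|^2/2}\,\Lambda_N(\theta)^{1/4},$$

where the sum runs over grid points within $3r$ of $\theta_*$. The grid is $N^{-1/2}$-separated, so

$$\mathbb EZ\lesssim\sum_\theta e^{-cN\|\theta-\theta_*\|^2/2}\lesssim1.$$

The nearest grid point $\theta^\circ$ is eligible in step 3. Therefore

$$\tfrac c2N\Delta_j^2\le\log Z-\tfrac14\log\Lambda_N(\theta^\circ).$$

Jensen's inequality and (13) give $N_j\,\mathbb E\Delta_j^2\lesssim1$.

*Regret of the auxiliary policy.* By (7), $\|K_k-K\|\lesssim1/(k+1)$ and the moment bounds,

$$\mathrm{Reg}_T\lesssim N_0+\sum_{N_0\le t<T}\mathbb E|\eta_t|^2.$$

By (18) and $\Delta_j\le3r$, epoch $j$ contributes $\lesssim N_j\mathbb E\Delta_j^2+1$. This is $\lesssim N_0$ for $j=0$ and $\lesssim1$ afterwards. There are $O(\log T)$ epochs, so the total is $O(\log T)$.

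*The actual policy.* Let $\mathcal D$ be the union of the event in (17) and the event that some auxiliary input exceeds $T^b$ in norm. Off $\mathcal D$ the two policies coincide. Take $b=2/(q-2)$ and then $a$ large. Markov's inequality gives

$$\mathbb P(\mathcal D)\lesssim e^{-cN_0}+T^{1-bq}\lesssim T^{-2b-1}.$$

By stability and step 4, the realized cost of the actual policy is

$$\lesssim T^{2b+1}+\mathcal W_T+\sum_{t<N_0}|u_t|^2.$$

The random terms have $L^2$ norm $O(T)$. The expected cost on $\mathcal D$ is thus $\lesssim T^{2b+1}\mathbb P(\mathcal D)+T\sqrt{\mathbb P(\mathcal D)}\lesssim1$. □

### A.5 Proof of Theorem 5.4

Constants may now depend on $\theta$ and $\varepsilon$.

*(a)* Let a superscript $s$ denote the system with noise covariance $sV$. The gains $K_k$ do not depend on $s$. The proof of Lemma A.5 shows that $K\ne0$ almost everywhere on $\mathcal B$. By Lemma A.3(ii), some eventually constant past has $K(p_0)L^1(\mathbf p)\ne0$.

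The map $s\mapsto K(p_0)L^s(\mathbf p)$ is analytic on $(0,\infty)$, by the implicit function theorem for the stable Riccati fixed point. It tends to zero as $s\to\infty$, so it is not constant. Hence there is an interval $I\subset[1-\varepsilon,1+\varepsilon]$ with

$$\|K(p_0)(L^{s+h}-L^s)(\mathbf p)\|\ge ch\qquad(s,s+h\in I,\ h>0).$$

For $t\le T/2$, put $D_t=K_{T-1-t}(m_t^{s+h}-m_t^s)$. Its coefficient on $y_t$ is $K(L_t^{s+h}-L_t^s)+O(h/T)$, and $y_t$ is conditionally Gaussian with covariance at least $sV$. Step 2 of Lemma A.5 therefore gives constants $t_0,c_1$ with

$$\mathbb P_s(|D_t|\ge c_1h)\ge c_1\qquad(t_0\le t\le T/2).$$

All these systems share $A,B,C$, so the input's contribution to the output can be subtracted. By (13) with zero input, the relative entropy between the data up to time $t$ under $s$ and $s+h$ is $\lesssim th^2$, for any policy. Take $h=c_2/\sqrt t$ with $c_2$ small. Pinsker's inequality bounds the total variation distance by $c_1/2$.

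Let $R_t(s)=\mathbb E_s|u_t-K_{T-1-t}m_t^s|^2$. Then

$$R_t(s)+R_t(s+h)\ge\tfrac12\int|D_t|^2\,\min(d\mathbb P_s,d\mathbb P_{s+h})\ge\tfrac14c_1^3h^2.$$

Integrating gives $\int_IR_t(s)\,ds\ge c/t$. Summing over $t_0\le t\le T/2$ and using (7) proves (a).

*(b)* We adapt the perturbation of Simchowitz & Foster (2020). Here $\bar P$ and $B$ are constant, so $K(p)$ is affine. Thus

$$A^s=A-sBK,\qquad B^s=(1+s)B$$

is an affine LPV system, stable for small $s$, with $A^s+B^sK=F$. Completing the square gives

$$P-P^s=(K-K^s)^\top H^s(K-K^s)+F^\top(\bar P-\bar P^s)F.$$

By Lemma A.2, $P-P^s=O(s^2)$. The optimality equations, including $K=-B^\top\bar PF$, then give

$$H^s(K^s-K)=sK-(B^s)^\top(\bar P^s-\bar P)F=sK+O(s^2).$$

Each $x_t$ contains fresh nondegenerate Gaussian noise, and $p_t$ is independent of it. Under either system and any policy, $|(K^s-K)x_t|\ge cs$ therefore has conditional probability at least $c$. Azuma's inequality shows that

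$$\sum_{t\le T/2}|(K^s-K)x_t|^2\ge4c_3s^2T \tag{19}$$

with probability tending to one, for some $c_3>0$.

Take $s=T^{-1/4}$, and suppose both regrets are at most $c_4\sqrt T$. Identity (7) now holds with $x_t$ in place of $m_t$. Also $\mathbb E\sum_{t<T}|x_t|^2\lesssim T$, since the cost is $O(T)$. Consequently

$$\mathbb E_0\sum_{t\le T/2}|u_t-Kx_t|^2\le3c_4\sqrt T,\qquad\mathbb E_s\sum_{t\le T/2}|u_t-K^sx_t|^2\le3c_4\sqrt T.$$

Let $\mathcal A$ be the event $\sum_{t\le T/2}|u_t-Kx_t|^2\le c_3\sqrt T$. On the intersection of $\mathcal A$ with (19), the second sum is at least $c_3\sqrt T$. For small $c_4$, Markov's inequality gives $\mathbb P_0(\mathcal A)\ge0.9$ and $\mathbb P_s(\mathcal A)\le0.2$.

The transition means of the two systems differ by $sB(u_t-Kx_t)$. The relative entropy of the data up to time $T/2$ is therefore $\lesssim s^2c_4\sqrt T=c_4$. For small $c_4$ this contradicts Pinsker's inequality. □
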